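\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[sc]{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\sfV}{\mathsf{V}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\ot}{\otimes}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{cor}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thrm]{Definition}
\numberwithin{equation}{section}

\title{A chain-rule proof of subadditivity\\
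in the Nichols--Wootters family of entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short elementary proof of the theorem of Zhang, Zhang and Ma that
every Nichols--Wootters entropy is subadditive on finite-dimensional bipartite
states, when the joint state and its marginals are evaluated in a common
ambient dimension. The proof includes the equality cases: product states for
the von Neumann entropy, and states with a pure marginal for all other members
of the family, the subentropy among them. Each entropy is the mutual
information of a classical channel with interchangeable inputs, and the theorem
follows from the chain rule and Jensen's inequality. The argument is the same
for every index and uses no operator convexity or Haar integration. In the same
common-dimension convention, it also recovers the separate concavity of the
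product gap and the failure of strong subadditivity for every member other
than the von Neumann entropy.
\end{abstract}

\section{Introduction}

Why are the entropies between the von Neumann entropy and the subentropy
subadditive? We show that the reason is classical. Each of them is the mutual
information of a channel whose input letters can be permuted freely. For such a
channel, subadditivity follows from the chain rule together with the concavity
of mutual information in the input and its convexity in the channel.

The subentropy $\sfQ$ is the best lower bound on the accessible information of
a pure-state ensemble with a given average state, as shown by Jozsa, Robb and
Wootters~\cite{JRW}. In dimension $D$, Nichols and Wootters~\cite{NW} joined it
to the von Neumann entropy $\sfS_1^{(D)}$ by a decreasing sequence
$\sfS_1^{(D)},\ldots,\sfS_D^{(D)}=\sfQ$. Subadditivity of $\sfQ$ was
conjectured, and verified on product states, by Datta, Dorlas, Jozsa and
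Benatti~\cite[Conjecture~1 and Proposition~3]{DDJB}.

Zhang, Zhang and Ma~\cite[Theorems~3.1 and~3.2]{ZZM} proved subadditivity for
the whole family in a common ambient dimension and found the equality cases.
They use identities for hook Schur polynomials to write $\sfS_k^{(D)}$ as a
positive combination of Haar averages of matrix entropies. Joint convexity of
quantum relative entropy then gives a pinching inequality, which they apply to
a Gram matrix. Their equality cases rest on a further Gaussian and Fourier
estimate. Independently, Patil~\cite[Theorem~2]{Patil} settled the subentropy
case, with equality. His main proof combines a Gram matrix with a convexity
property of pinching derived from a Gaussian representation. His second proof
uses pointwise determinant inequalities. Both concern the endpoint $k=D$ only.

Our main contribution is a new proof of the theorem of~\cite{ZZM}, for all
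indices $k$ and all admissible ambient dimensions, with its equality cases. The
inequality and the equality cases take about a page in total. The only matrix
theorem needed is Birkhoff's theorem on doubly stochastic matrices. A few more
lines give two other results of~\cite{ZZM}: the product gap is separately
concave, and strong subadditivity fails for $k\geqslant2$.

The mechanism is a grouping inequality for probability tables. We share with
\cite{ZZM,Patil} the outer plan of dephasing the state, bounding a conditional
term by an average, and finishing by concavity. The grouping inequality itself
is implicit in the proof of the pinching lemma of~\cite{ZZM}, and for $\sfQ$ it
is the classical case of~\cite[Proposition~6]{Patil}. The new ingredient is its
proof. Our starting formula, with its convexity and concavity properties, is
already in~\cite[Sections~3--5]{NW}, and a reading of subentropy as a classical
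mutual information appears in~\cite[Section~2.6]{DDJB}. We observe that, once
the chain rule is applied to this formula, the channel seen by the row index is
a mixture of copies of the original channel.

Section~\ref{sect:prelim} fixes the notation and records the elementary facts
that we use. The results are stated in Section~\ref{sect:results} and proved in
Section~\ref{sect:proofs}. Section~\ref{sect:remarks} comments on the scope of
the method. Appendix~\ref{app:A} derives the Nichols--Wootters formula from the
definition, so that no result of~\cite{ZZM,Patil} is used anywhere.

\section{Preliminaries}\label{sect:prelim}

\subsection{Notation and the entropy family}

We write $[n]=\{1,\ldots,n\}$ and $\eta(t)=-t\log t$, with natural logarithm and
$\eta(0)=0$. The function $\eta$ is continuous and strictly concave on
$[0,\infty)$. A probability vector is \emph{pure} if it has one nonzero entry
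and \emph{mixed} otherwise. The $k$-th elementary symmetric polynomial is
denoted by $\mathrm e_k$.

\begin{definition}[$k$-entropy \cite{NW}]\label{def:S}
Let $1\leqslant k\leqslant D$. For a state $\rho$ on $\bbC^D$ with distinct
positive eigenvalues $\lambda_1,\ldots,\lambda_D$, put
\begin{equation}\label{eq:def}
 \sfS_k^{(D)}(\rho)=-\binom{D-1}{k-1}^{-1}\frac1{2\pi\mathrm i}\oint
 \mathrm e_k\Big(\frac z{z-\lambda_1},\ldots,\frac z{z-\lambda_D}\Big)\log z\,\dif z,
\end{equation}
where the contour lies in the right half-plane and winds once counterclockwise
around each eigenvalue. The definition extends to all states by continuity.
\end{definition}

For $k=1$, the residue theorem gives the von Neumann entropy
$\sum_a\eta(\lambda_a)$. For $k=D$ one obtains the subentropy.

\subsection{The common ambient dimension}

The numbers $D$ and $k$ are fixed from now on, and we abbreviate
$\sfS=\sfS_k^{(D)}$. For a state of dimension at most $D$, we evaluate $\sfS$
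after extending its spectrum by zeros to length $D$. Probability vectors are
treated as spectra in the same way. This is the convention of~\cite{ZZM}, where
it is also shown that subadditivity can fail if each state is evaluated in its
own dimension. The convention has no effect on the von Neumann entropy or the
subentropy, which do not change when zeros are appended~\cite{NW}.

\subsection{The Jensen gap}

For a probability vector $p$ and a nonnegative vector $x$ of the same length,
let
\[
 J(p,x)=\eta(\inner px)-\sum_a p_a\,\eta(x_a).
\]
If $t=\inner px>0$, this can be rewritten as
\begin{equation}\label{eq:normalized}
 J(p,x)=-t\sum_a p_a\,\eta(x_a/t).
\end{equation}
If $t=0$, then $x$ vanishes on $\supp p$ and $J(p,x)=0$. The next lemma is a
version of standard facts about mutual information~\cite[Chapter~2]{CT}.

\begin{lem}\label{lem:J}
\begin{enumerate}[(a)]
\item $J(p,x)$ is concave in $p$. It is nonnegative, and it vanishes exactly
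when $x$ is constant on $\supp p$.
\item If $x=\sum_s w_sx^s$ is a finite convex combination of nonnegative
vectors with all $w_s>0$, then $J(p,x)\leqslant\sum_sw_sJ(p,x^s)$. In case of
equality, the restrictions of the $x^s$ to $\supp p$ are multiples of one vector.
\item \textup{(Chain rule)} Let $p_{ij}=r_iq_{ij}$, where $r$ and each
$q_i=(q_{ij})_j$ are probability vectors. If $X$ is a nonnegative matrix with
rows $X_i$, and $y_i=\inner{q_i}{X_i}$, then
\[
 J(p,X)=J(r,y)+\sum_ir_iJ(q_i,X_i).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is immediate from the strict concavity of $\eta$. In (c), the terms
$r_i\eta(y_i)$ on the right cancel, and $\inner ry=\inner pX$.

For (b), put $t_s=\inner p{x^s}$ and $t=\sum_sw_st_s$. We may assume $t>0$,
since otherwise all the vectors vanish on $\supp p$. For $a\in\supp p$,
\[
 \frac{x_a}t=\sum_{s:\,t_s>0}\frac{w_st_s}t\cdot\frac{x^s_a}{t_s}
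\]
is a convex combination. Inserting it in \eqref{eq:normalized} and using the
concavity of $\eta$ gives the inequality. By strict concavity, equality
requires $x^s_a=(t_s/t)x_a$ for all $a\in\supp p$ when $t_s>0$. This relation
also holds when $t_s=0$.
\end{proof}

\subsection{The Nichols--Wootters formula}

Choose a $k$-element subset $I\subseteq[D]$ uniformly at random. Then choose
$T$ uniformly among the probability vectors of length $D$ supported in $I$, and
put $\xi=DT$. The law of $\xi$ is invariant under permutations of the
coordinates, and $\bbE\,\xi_a=1$.

\begin{prop}[{\cite[Eqs.~(14) and (21)]{NW}}]\label{prop:NW}
For every probability vector $p$ of length $\ell\leqslant D$ and any distinct
indices $a_1,\ldots,a_\ell\in[D]$,
\begin{equation}\label{eq:NW}
 \sfS(p)=\bbE\,J\big(p,(\xi_{a_1},\ldots,\xi_{a_\ell})\big).
\end{equation}
\end{prop}

A proof is given in Appendix~\ref{app:A}. The freedom in the choice of indices
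is what drives our argument. We also note two simple facts.
\begin{enumerate}[({F}1)]
\item On probability vectors, $\sfS$ is symmetric and concave. It is zero on
pure vectors and positive on mixed ones. This follows from \eqref{eq:NW} and
Lemma~\ref{lem:J}(a), because $\xi_a\ne\xi_b$ with positive probability for
$a\ne b$.
\item If $k\geqslant2$, a quadratic form that vanishes at $\xi$ almost surely
has all its coefficients equal to zero. Indeed, by continuity it vanishes on
the support of the law of $T$. This support contains every edge of the
probability simplex, and the values on the edge from vertex $a$ to vertex $b$
determine the coefficients of $x_a^2$, $x_ax_b$ and $x_b^2$.
\end{enumerate}

\section{Main results}\label{sect:results}

The theorems in this section were first obtained in~\cite{ZZM}, as
Theorems~3.1, 3.2, 3.6, 3.7 and~3.10 there. We list them in that order and end
with the lemma on which our proof rests.

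\subsection{Subadditivity and equality}

\begin{thrm}[Subadditivity]\label{th:sub}
Let $\rho_{AB}$ be a state on $\bbC^m\ot\bbC^n$, let $D\geqslant mn$, and let
$1\leqslant k\leqslant D$. Then
\begin{equation}\label{eq:sub}
 \sfS_k^{(D)}(\rho_{AB})\leqslant\sfS_k^{(D)}(\rho_A)+\sfS_k^{(D)}(\rho_B).
\end{equation}
\end{thrm}

\begin{thrm}[Equality]\label{th:eq}
In the setting of Theorem~\ref{th:sub}, the two sides of \eqref{eq:sub} agree
precisely in the following cases:
\begin{enumerate}[(i)]
\item $k=1$ and $\rho_{AB}=\rho_A\ot\rho_B$;
\item $k\geqslant2$ and $\rho_A$ or $\rho_B$ is pure. Such a state is
necessarily a product.
\end{enumerate}
\end{thrm}

\subsection{The product gap}

For probability vectors $\lambda,\mu$ of lengths $m,n$ with $mn\leqslant D$, put
\[
 \Delta(\lambda,\mu)=\sfS(\lambda)+\sfS(\mu)-\sfS(\lambda\ot\mu).
\]

\begin{thrm}[Separate concavity]\label{th:concave}
The gap $\Delta$ is concave in each argument. The concavity is strict if
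$k\geqslant2$ and the argument held fixed is mixed.
\end{thrm}

\begin{cor}[Maximal gap]\label{cor:max}
If $m,n\geqslant2$, $mn\leqslant D$ and $k\geqslant2$, the unique maximizer of
$\Delta$ is the pair $(u_m,u_n)$ of uniform vectors.
\end{cor}

\subsection{Failure of strong subadditivity}

For a state $\rho_{ABC}$ of total dimension at most $D$, strong subadditivity
would say that
\[
 \sfV(\rho_{ABC})=\sfS(\rho_{ABC})+\sfS(\rho_B)-\sfS(\rho_{AB})-\sfS(\rho_{BC})
\]
is nonpositive.

\begin{thrm}[Failure of strong subadditivity]\label{th:ssa}
Let $k\geqslant2$, and let $\rho_{ABC}=\proj\psi_{AB}\ot\tau_C$ have total
dimension at most $D$. Then $\sfV(\rho_{ABC})>0$ if and only if $\psi$ is
entangled and $\tau$ is mixed.
\end{thrm}

\subsection{The grouping inequality}

\begin{lem}[Grouping]\label{lem:group}
Let $r$ be a probability vector of length $m$, and let $q_1,\ldots,q_m$ be
probability vectors of length $n$, with $mn\leqslant D$. The table
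$p_{ij}=r_iq_{ij}$ satisfies
\begin{equation}\label{eq:group}
 \sfS(p)\leqslant\sfS(r)+\sum_ir_i\,\sfS(q_i).
\end{equation}
If $k\geqslant2$, $r$ is mixed and equality holds, then $q_i$ is pure for every
$i\in\supp r$.
\end{lem}

For $k=1$, \eqref{eq:group} is an equality, namely Shannon's grouping rule.

\section{Proofs of main results}\label{sect:proofs}

Since $mn\leqslant D$, we can arrange $mn$ distinct coordinates of $\xi$ in an
$m\times n$ random matrix $X=(X_{ij})$, with rows $X_i$. All random variables
below are bounded, so all expectations are finite.

\subsection{Proof of Lemma~\ref{lem:group}}

Put $y_i=\inner{q_i}{X_i}$. Take expectations in the chain rule, and apply
\eqref{eq:NW} to the whole matrix $X$ and to each of its rows. This gives the
identity
\begin{equation}\label{eq:chain}
 \sfS(p)=\bbE\,J(r,y)+\sum_ir_i\,\sfS(q_i).
\end{equation}
A map $\sigma:[m]\to[n]$ selects one entry from each row. Put
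\[
 X^\sigma=(X_{1\sigma(1)},\ldots,X_{m\sigma(m)}),\qquad
 w_\sigma=\prod_iq_{i\sigma(i)}.
\]
The weights $w_\sigma$ form a probability distribution under which $\sigma(i)$
has law $q_i$. Hence $y=\sum_\sigma w_\sigma X^\sigma$. Each $X^\sigma$ consists
of $m$ distinct coordinates of $\xi$, so Lemma~\ref{lem:J}(b) and \eqref{eq:NW}
give
\begin{equation}\label{eq:key}
 \bbE\,J(r,y)\leqslant\sum_\sigma w_\sigma\,\bbE\,J(r,X^\sigma)=\sfS(r).
\end{equation}
This proves \eqref{eq:group}.

Suppose that $k\geqslant2$, that $r$ is mixed and that equality holds. Take
distinct $i,h\in\supp r$ and maps $\sigma,\sigma'$ of positive weight. By the
equality condition in Lemma~\ref{lem:J}(b),
\[
 X_{i\sigma(i)}X_{h\sigma'(h)}-X_{i\sigma'(i)}X_{h\sigma(h)}=0
 \qquad\text{almost surely}.
\]
By (F2) the two monomials are the same, so $\sigma(i)=\sigma'(i)$. Thus
$\sigma(i)$ takes only one value with positive probability, which means that
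its law $q_i$ is pure.\qed

\subsection{Subadditivity and its equality cases}

\subsubsection{Proof of Theorem~\ref{th:sub}}

Choose orthonormal eigenbases of $\rho_A$ and $\rho_B$, and put
$p_{ij}=\langle ij|\rho_{AB}|ij\rangle$. The row sums $r$ and the column sums
$c$ of this table are the spectra of $\rho_A$ and $\rho_B$. Write
$p_{ij}=r_iq_{ij}$, taking for $q_i$ any probability vector if $r_i=0$. Then
$c=\sum_ir_iq_i$.

Let $\rho_{AB}=\sum_{a=1}^{mn}\lambda_a\proj{v_a}$ be a spectral decomposition.
Then $p_{ij}=\sum_a|\langle ij|v_a\rangle|^2\lambda_a$, and the coefficients
form a doubly stochastic matrix. Birkhoff's theorem~\cite[Chapter~II]{Bhatia}
states that every such matrix is a convex combination of permutation matrices.
So $p$ is a convex combination of permutations of $\lambda$, and
\begin{equation}\label{eq:three}
 \sfS(\lambda)\;\leqslant\;\sfS(p)\;\leqslant\;\sfS(r)+\sum_ir_i\,\sfS(q_i)
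 \;\leqslant\;\sfS(r)+\sfS(c).
\end{equation}
The middle step is Lemma~\ref{lem:group}, and the outer steps are the symmetry
and concavity in (F1). This is \eqref{eq:sub}.\qed

\subsubsection{Proof of Theorem~\ref{th:eq}}

Equality in \eqref{eq:sub} means equality in all three steps of \eqref{eq:three}.

Let $k\geqslant2$, and suppose that equality holds and $\rho_A$ is mixed. By
Lemma~\ref{lem:group}, $q_i$ is pure whenever $r_i>0$. The last step then gives
$\sfS(c)=\sum_ir_i\sfS(q_i)=0$, so $\rho_B$ is pure by (F1).

Conversely, suppose that a marginal is pure, say $\rho_A=\proj1$. Then
$p_{ij}=0$ for $i\ne1$. In a positive semidefinite matrix, the row and column
through a zero diagonal entry vanish. Hence $\rho_{AB}=\proj1\ot\rho_B$, and both
sides of \eqref{eq:sub} equal $\sfS(\rho_B)$.

Finally let $k=1$. Now $\sfS(p)=\sum_a\eta(p_a)$ is strictly concave. Equality
in the first step makes $p$ a permutation of $\lambda$. Then
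$\sum_{i,j}p_{ij}^2=\Tr\rho_{AB}^2$, so all off-diagonal entries of $\rho_{AB}$
vanish. Equality in the last step gives $q_i=c$ whenever $r_i>0$, that is,
$p_{ij}=r_ic_j$. Therefore $\rho_{AB}=\rho_A\ot\rho_B$. The converse follows
from $\eta(st)=s\eta(t)+t\eta(s)$.\qed

\subsection{Proofs for the product gap}

\subsubsection{Proof of Theorem~\ref{th:concave}}

With $r=\lambda$ and $q_i=\mu$ for all $i$, identity \eqref{eq:chain} reads
\[
 \Delta(\lambda,\mu)=\sfS(\lambda)-\bbE\,J(\lambda,X\mu).
\]
This is concave in $\mu$ by Lemma~\ref{lem:J}(b). Let $k\geqslant2$, let $i,h$
be distinct elements of $\supp\lambda$, and suppose that the concavity
inequality is an equality for a proper convex combination of $\mu$ and $\mu'$.
Then, almost surely,
\[
 0=(X\mu)_i(X\mu')_h-(X\mu')_i(X\mu)_h
  =\sum_{j,l}(\mu_j\mu'_l-\mu'_j\mu_l)X_{ij}X_{hl}.
\]
By (F2), $\mu_j\mu'_l=\mu'_j\mu_l$ for all $j,l$. Summing over $l$ gives
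$\mu=\mu'$. The statements about $\lambda$ follow by exchanging the two
factors.\qed

\subsubsection{Proof of Corollary~\ref{cor:max}}

Averaging over the permutations of $\mu$, and then over those of $\lambda$, gives
\[
 \Delta(\lambda,\mu)\leqslant\Delta(\lambda,u_n)\leqslant\Delta(u_m,u_n).
\]
As $u_n$ is mixed, the second inequality is strict unless $\lambda=u_m$. In that
case $\lambda$ is mixed, and the first is strict unless $\mu=u_n$.\qed

\subsection{Proof of Theorem~\ref{th:ssa}}

We use the spectral calculation of~\cite{ZZM}. The state $\rho_{AB}$ is pure,
$\rho_{ABC}$ has the nonzero spectrum of $\tau$, and $\rho_{BC}=\rho_B\ot\tau$.
Therefore
\[
 \sfV(\rho_{ABC})=\sfS(\rho_B)+\sfS(\tau)-\sfS(\rho_B\ot\tau).
\]
By Theorems~\ref{th:sub} and~\ref{th:eq}, this is positive exactly when $\rho_B$
and $\tau$ are both mixed. The marginal $\rho_B$ is mixed exactly when $\psi$ is
entangled.\qed

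\section{Concluding remarks}\label{sect:remarks}

The proof has a direct reading in information theory. Consider the channel
that, on input $a$, produces an output $Y$ with density $\xi_a$ relative to the
law of $\xi$. Formula \eqref{eq:NW} says that $\sfS(p)$ is its mutual
information at the input distribution $p$. For an input pair $(A,B)$, identity
\eqref{eq:chain} is
\[
 I(AB:Y)=I(A:Y)+I(B:Y|A).
\]
The first term is at most $\sfS(r)$ because mutual information is convex in the
channel. The second is at most $\sfS(c)$ because it is concave in the input.

For the inequality, the only feature of the law of $\xi$ that we used is its
invariance under permutations. Theorem~\ref{th:sub} therefore holds for the
function defined by \eqref{eq:NW} from any bounded nonnegative exchangeable
random vector of length $D\geqslant mn$. The index $k$ enters through (F2),
which is what separates the two equality cases. At $k=1$ the vector $\xi$ has a
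single nonzero coordinate, so the quadratic forms in our equality arguments
vanish at $\xi$ and impose no condition.

The multipartite and triangle inequalities of~\cite{ZZM} follow from
Theorems~\ref{th:sub} and~\ref{th:eq} by iteration and purification, as shown
there. We have not reproved the quantitative bounds, the channel inequalities or
the capacity formula of that paper. It would be interesting to know whether a
quantitative form of \eqref{eq:key} gives a short route to the sharp
subentropy estimates of~\cite{ZZM2}.

\appendix
\section{Proof of the Nichols--Wootters formula}\label{app:A}

We prove Proposition~\ref{prop:NW}. Since the law of $\xi$ is invariant under
permutations, and zero entries of $p$ do not contribute to $J$, it suffices to
show that $\sfS(\lambda)=\bbE\,J(\lambda,\xi)$ for probability vectors $\lambda$
of length $D$. The right side is continuous in $\lambda$, so we may assume that
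the entries are distinct and positive.

Put $\phi(z)=z^k\log z$ and $H_k=\sum_{j=1}^k1/j$. Expanding $\mathrm e_k$ in
\eqref{eq:def} and taking residues gives
\[
 \sfS(\lambda)=-\binom{D-1}{k-1}^{-1}\sum_{|I|=k}\ \sum_{a\in I}
 \frac{\phi(\lambda_a)}{\prod_{b\in I\setminus\{a\}}(\lambda_a-\lambda_b)}.
\]
The inner sum is the divided difference of $\phi$ at the $k$ nodes
$(\lambda_a)_{a\in I}$. By the Hermite--Genocchi formula~\cite{deBoor}, it
equals the mean of $\phi^{(k-1)}/(k-1)!$ at a uniformly random convex
combination of these nodes. Now
\[
 \frac{\phi^{(k-1)}(t)}{(k-1)!}=k\big((H_k-1)t-\eta(t)\big),\qquad
 k\binom Dk=D\binom{D-1}{k-1},\qquad \bbE\inner\lambda T=\frac1D.
\]
Hence
\begin{equation}\label{eq:simplex}
 \sfS(\lambda)=D\,\bbE\,\eta(\inner\lambda T)-(H_k-1).
\end{equation}
An index $a$ lies in $I$ with probability $k/D$. Given this event, $T_a$ has the
$\mathrm{Beta}(1,k-1)$ law, understood as the point mass at $1$ if $k=1$. Thus,
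for $s>0$,
\[
 D\,\bbE\,T_a^s=\frac{k!}{\prod_{j=1}^{k-1}(s+j)}.
\]
Differentiating at $s=1$ gives $D\,\bbE\,\eta(T_a)=H_k-1$ for every $a$. So
\eqref{eq:simplex} says that $\sfS(\lambda)=D\,\bbE\,J(\lambda,T)$. Finally,
$D\,J(\lambda,T)=J(\lambda,\xi)$ by \eqref{eq:normalized}.\qed

\end{document}
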